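\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharing Who Knows among Competitors:\\ Participation in a Confirmation Platform under Market Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm that detects a demand shock may not want to alert its competitors, but it would like to know which of them have detected it too. We study a \emph{confirmation platform}, which gives the list of informed members to those on the list and tells the others nothing. Firms compete in quantities on a network of markets with linear prices and quadratic costs. They detect shocks independently and cannot make false reports. When equilibrium quantities are positive, we prove that full participation is an equilibrium if no firm's detection probability exceeds $7/8$. This holds for every network, number of firms, cost profile and shock probability, without payments. The constant $7/8$ cannot be raised. In a single market, the same conditions make joining a weakly dominant strategy. Two further single-market results hold for shocks of any size when all firms are members. Each firm strictly prefers reporting a detection to hiding it, provided the others report. With identical firms, the platform strictly raises profits and total surplus.
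\end{abstract}

\section{Introduction}

A supplier that learns of a surge in demand still does not know how much to produce. If it is the only firm to have noticed, it should expand a great deal. If all of its competitors have noticed, the same expansion contributes to a glut. Knowing the state of the market therefore leaves a second uncertainty, about who else knows it.

\citet{celik} model this situation. Each firm in a network of Cournot markets detects a shock with some probability, called its information power. Firms decide in advance whether to join a platform that broadcasts every member's detection to all members. The authors identify two reasons to join: a member hears of more shocks, and it learns what its competitors know. They also show that these reasons can be insufficient. Even two identical firms may refuse, and participation depends on costs, information gaps and, in their experiments, the network.

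We ask whether the second reason is enough by itself. Would competitors join a platform that reveals \emph{who knows} and never reveals a shock to a firm that missed it? In this model the two services can be separated exactly, because a detection is conclusive. Telling an informed firm that a rival is informed tells it nothing new about demand. We call a platform that does only this a confirmation platform.

The answer is not automatic, since being known to hold more information can hurt a firm in a game. We obtain three sets of results.

First, suppose that equilibrium quantities are positive. On any network, a firm with information power at most $7/8$ weakly prefers to join when the others do. The preference is strict if it shares a market with a competitor. The condition does not involve costs, market sensitivities, the shock distribution or the information power of other firms. For every information power above $7/8$, there is a three-firm network in which the firm prefers to leave. This sharp threshold is our main result.

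Second, in a single market with positive quantities, such a firm strictly prefers to join \emph{any} nonempty platform. Moreover, for shocks of any size, a single-market platform containing all firms does not need to enforce reporting. Each member wants to report if the others do, which is never true under broadcasting.

Third, the platform has real effects. With positive quantities, each new member weakly raises the expected supply to the shocked market. With identical firms in one market, full participation strictly raises profits and total surplus for all parameter values, including those at which broadcasting is refused.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} defines the game. Section~\ref{sec:single} treats a single market and Section~\ref{sec:net} treats networks. Section~\ref{sec:sum} concludes. The proofs are in the appendices.

\section{Literature Review}\label{sec:lit}

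Three lines of work are relevant. They concern the exchange of demand signals, the rules under which firms report, and uncertainty about who is informed.

\subsection{\emph{Voluntary Exchange of Demand Signals}}

Cournot competitors often prefer to keep signals about common demand private \citep{vives,galor,raith}. \citet{kirby} shows that reciprocal exchange can be profitable when marginal costs rise steeply enough. \citet{liu} study a single Cournot market with Gaussian signals. They show that privacy noise alone cannot induce two symmetric firms to share. They obtain participation from a larger number of sufficiently accurate firms, or from a signal owned by the platform.

The closest work is \citet{celik}, whose environment we adopt. It builds on the networked Cournot model of \citet{bimpikis}. Their participation results are analytical for two firms in one market and numerical for larger networks. In all of these studies of sharing, the recipient learns something about demand. In ours it does not.

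\subsection{\emph{Platform Rules and Voluntary Reporting}}

\citet{bergemann} characterize the outcomes that information structures can induce in a class of Gaussian quadratic games. \citet{bonatti} and \citet{dai} study mediators that must also elicit private information. The rule studied here is fixed and requires no knowledge of any parameter.

A detection that can be hidden but not fabricated is evidence in the sense of \citet{dye}. \citet{jansen} and \citet{jansenpollak} study its selective disclosure in oligopoly. The incentive to hide good news from a broadcasting platform is an instance of the effect they describe.

\subsection{\emph{Uncertainty about Who Is Informed}}

\citet{stein} studies traders who do not know how many others have found the same opportunity. \citet{janssen} study oligopoly with an uncertain number of active firms, and our calculation for identical firms is of that kind. \citet{hauk} compare secret and observable information acquisition. \citet{goldstein} show that a trader can gain from disclosure because others then offset part of his trade. A similar accommodation is the benefit of being listed on our platform.

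Releasing a report only when others match it is also an existing idea. It appears in information escrows \citep{ayres} and private set intersection \citep{freedman}. Our contribution is the analysis of participation in such an arrangement among competitors. We know of no earlier participation guarantee for it.

\section{Problem Definition and Formulation}\label{sec:model}

We keep the environment and timing of \citet{celik} and change only the platform's message.

\subsection{\emph{Supply Chain Environment}}

There is a set $\F$ of $n\ge2$ firms and a finite set $\M$ of markets. Firm $i$ serves a nonempty set $M_i\subseteq\M$. The state is $\theta=0$ (no shock) with probability $1-\omega$, and $\theta=j$ (a shock in Market $j$) with probability $\omega r_j$. Here $0<\omega<1$, $r_j>0$ and $\sum_jr_j=1$.

Firm $i$ supplies $q_{ij}\ge0$ to each $j\in M_i$, and $Q^j$ is the total supply to Market $j$. Prices and profits are
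\[
P_j=a_j+D\,\mathbf 1\{\theta=j\}-b_jQ^j,
\qquad
\pi_i=\sum_{j\in M_i}P_jq_{ij}-c_i\Big(\sum_{j\in M_i}q_{ij}\Big)^2,
\]
where $a_j,b_j,c_i,D>0$.

Let $B_i$ be a Bernoulli variable with mean $p_i\in(0,1)$, the \emph{information power} of Firm $i$. The variables $\theta,B_1,\dots,B_n$ are independent. Put $X_i=B_i\mathbf 1\{\theta\ne0\}$. If $X_i=1$, the firm is \emph{informed} and observes $\theta$. Otherwise it observes only that $X_i=0$. All parameters are common knowledge among the firms.

\subsection{\emph{Confirmation Platform}}

Firms first choose simultaneously whether to join, and the set $S$ of members becomes public. The state and the detections are then realized, and informed members report. Each informed member receives the list $\{k\in S:X_k=1\}$. Uninformed members and nonmembers receive nothing. Finally, all firms choose quantities.

False reports are impossible. Members are committed to reporting, except in Proposition~\ref{prop:report}. We call the platform of \citet{celik}, which passes a detection to every member, the \emph{broadcast platform}.

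\medskip\noindent\textbf{Example.} \emph{Three firms are members, and Firms 1 and 3 detect a shock. Under broadcasting, all three firms respond to it. Under confirmation, Firms 1 and 3 learn that they face exactly one informed rival, and which one. Firm 2 is in the same position as in a period without a shock.}

\subsection{\emph{Quantity and Participation Decisions}}

For each $S$, the quantity game has a unique Bayesian Nash equilibrium (Appendix~\ref{app:eq}). Let $\Pi_i(S)$ be Firm $i$'s expected profit in it. For $i\notin S$, the \emph{participation gain} is
\[
\Delta_i(S)=\Pi_i(S\cup\{i\})-\Pi_i(S).
\]
Full participation is an equilibrium if $\Delta_i(\F\setminus\{i\})\ge0$ for all $i$. A platform with one member conveys nothing, so the empty platform is always an equilibrium.

An instance is \emph{interior} if, for every $S$, all equilibrium quantities $q_{ij}$ with $j\in M_i$ are positive. This holds for all sufficiently small $D$ whenever it holds at $D=0$. Each result below states whether it needs this assumption.

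\section{Equilibrium Analysis in a Single Market}\label{sec:single}

In this section there is one market, so $\theta\in\{0,1\}$ and we drop the market index.

\subsection{\emph{Homogeneous Firms}}

By Proposition 1 of \citet{celik}, two identical firms refuse to broadcast when $b/c>2(1+\sqrt2)$ and both $p$ and $\omega$ are small. Confirmation has no such region.

\begin{proposition}[Value of confirmation for homogeneous firms]\label{prop:hom}
Let $n\ge2$ firms with the same cost and information power serve one market, and let $D>0$ be arbitrary. Compared with no platform, full participation strictly raises each firm's expected profit and expected total surplus.
\end{proposition}

Table~\ref{tab} compares the three arrangements in the limit $c\to0$, $\omega\to0$. It reports the part of a firm's profit that is due to information, in units of $\omega D^2/b$. With $K\sim\mathrm{Bin}(n-1,p)$, the three rows are
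\[
\frac{p}{(2+(n-1)p)^2},\qquad \frac{1-(1-p)^n}{(n+1)^2},\qquad p\,\E\frac1{(2+K)^2}.
\]

\begin{table}[h]
\centering
\caption{Profit due to information, with low costs and rare shocks.}\label{tab}
\begin{tabular}{lcccccc}
\toprule
&\multicolumn{3}{c}{$n=2$}&\multicolumn{3}{c}{$n=3$}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-7}
$p$&0.25&0.50&0.75&0.25&0.50&0.75\\
\midrule
No platform&0.0494&0.0800&0.0992&0.0400&0.0556&0.0612\\
Broadcast&0.0486&0.0833&0.1042&0.0361&0.0547&0.0615\\
Confirmation&0.0538&0.0903&0.1094&0.0465&0.0668&0.0693\\
\bottomrule
\end{tabular}
\end{table}

Confirmation is the most profitable arrangement in each column. We do not claim this ranking in general. When costs are high, competition is mild and hearing of additional shocks matters more.

\subsection{\emph{Heterogeneous Firms}}

We now let costs and information powers differ at the same time.

\begin{proposition}[Joining is dominant]\label{prop:dom}
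In an interior single-market instance, suppose that $p_i\le 7/(8-\omega)$. Then $\Delta_i(S)>0$ for every nonempty $S\subseteq\F\setminus\{i\}$. If every firm satisfies this bound, joining is weakly dominant for every firm, and the only pure participation equilibria are $\emptyset$ and $\F$.
\end{proposition}

Under broadcasting, either the high-cost firm or the better-informed firm can block a two-firm platform. Neither blocks confirmation in the range of Proposition~\ref{prop:dom}, however large the difference between the firms.

Next, suppose that an informed member may secretly withhold its report. The platform then treats it as uninformed.

\begin{proposition}[Voluntary reporting]\label{prop:report}
Consider one market with arbitrary costs, information powers and shock size. Suppose that all firms are members and are expected to report. On the confirmation platform, each informed firm strictly prefers to report. On the broadcast platform, each informed firm strictly prefers to withhold.
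\end{proposition}

The two platforms deliver a report to different audiences. A broadcast changes the behavior of uninformed rivals, who expand. A confirmation changes the behavior of informed rivals, who contract.

\section{Participation under Networked Competition}\label{sec:net}

In a network, a firm that expands in one market withdraws from others. A detection therefore affects firms that do not serve the shocked market, and the effects can have either sign. The following guarantee holds regardless.

\begin{proposition}[Participation on every network]\label{prop:main}
In every interior instance, $p_i\le7/8$ implies $\Delta_i(\F\setminus\{i\})\ge0$. The inequality is strict if Firm $i$ shares a market with another firm. In particular, full participation is an equilibrium of every interior instance with $\max_ip_i\le7/8$.
\end{proposition}

No positive constant has this property for the broadcast platform, because of the two-firm instances recalled in Section~\ref{sec:single}. For confirmation, $7/8$ is the best constant.

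\begin{proposition}[The threshold is sharp]\label{prop:sharp}
For every $p\in(7/8,1)$, there is an interior instance with three firms and two markets in which $p_1=p$ and $\Delta_1(\F\setminus\{1\})<0$. For $p\in(8/9,1)$, there is such an instance with two firms and one market.
\end{proposition}

Two effects explain the threshold. A member is seen by its informed rivals, who make room for its response to the shock. They would have anticipated a fraction $p_i$ of that response anyway, so the benefit is proportional to $1-p_i$. A member also sees its rivals. This lets it adapt, but the rivals know that it will make room for them, and they take advantage of this. The proof bounds the net loss from seeing by the variance of the rivals' response. Independent detection limits that variance on every network.

Participation also improves the response to the shock.

\begin{proposition}[Supply to the shocked market]\label{prop:supply}
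In an interior instance, adding a member leaves every firm's expected quantities unchanged and weakly raises $\E[Q^\theta\mid\theta\ne0]$.
\end{proposition}

\section{Summary}\label{sec:sum}

Competitors that will not tell each other about a shock may still agree to learn who has detected it. With positive equilibrium quantities, this arrangement sustains full participation on every network when information powers are at most $7/8$, and no larger constant works. In a single market, joining is dominant under the same conditions, and reporting to a full platform needs no enforcement.

The results have limits. The $7/8$ guarantee does not cover shocks that drive some quantities to zero. Dominance and voluntary reporting are proved only for one market. For one market, the best parameter-free participation threshold lies between $7/8$ and $8/9$, and we have not determined it. Finally, with three or more heterogeneous firms, we do not claim that every member earns more than it would with no platform at all.

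\appendix

\section{Equilibrium Quantities}\label{app:eq}

All random variables are functions of $(\theta,B)$, where $B=(B_k)_{k\in\F}$. Random vectors in $\mathbb R^{\M}$ form a finite-dimensional space with inner product $\ip{x}{x'}=\E[x\cdot x']$ and norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$, and $\Var(x)=\|x-\E x\|^2$. Inequalities between self-adjoint operators refer to their quadratic forms. Let $\E_k$ be conditional expectation given Firm $k$'s information. It is an orthogonal projection and commutes with constant matrices.

Rescale quantities and intercepts by
\[
y_{kj}=\sqrt{b_j}\,q_{kj},\qquad
s_j=\frac{a_j+D\mathbf 1\{\theta=j\}}{\sqrt{b_j}},\qquad
v_{kj}=\frac{\mathbf 1\{j\in M_k\}}{\sqrt{b_j}},
\]
with $y_{kj}=0$ for $j\notin M_k$. The rescaled price is $\rho=s-\sum_ky_k$, and $\pi_k=\rho\cdot y_k-c_k(v_k\cdot y_k)^2$.

The usual Cournot potential \citep{monderer} is
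\begin{equation}\label{eq:pot}
\Psi=\E\Big[s\cdot\sum_ky_k-\tfrac12\Big|\sum_ky_k\Big|^2-\tfrac12\sum_k|y_k|^2-\sum_kc_k(v_k\cdot y_k)^2\Big].
\end{equation}
It is a strictly concave quadratic with the same derivative in $y_k$ as $\E\pi_k$. Hence its maximizer over feasible strategies is the unique equilibrium. This remains true if individual quantities have upper bounds.

Define the following matrices on $\mathbb R^{M_k}$, and extend them by zero to the other markets:
\[
G_k=(I+2c_kv_kv_k^\top)^{-1},\qquad L_k=(2I+2c_kv_kv_k^\top)^{-1/2}.
\]
Then $0\le G_k\le I$ and $L_k^2\le I/2$. When quantities are positive, the first-order conditions take either of the equivalent forms
\begin{equation}\label{eq:foc}
y_k=G_k\E_k\rho,\qquad y_k=L_k^2\,\E_k\Big[s-\sum_{l\ne k}y_l\Big].
\end{equation}
Write $y_k=L_kz$ with $z$ taking values in $\mathbb R^{M_k}$. Substituting the second form into the profit gives
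\begin{equation}\label{eq:profit}
\Pi_k=\tfrac12\|z\|^2.
\end{equation}
The first form gives
\begin{equation}\label{eq:price}
\rho=\Big(I+\sum_kG_k\E_k\Big)^{-1}s,\qquad
\E y_k=G_k\Big(I+\sum_lG_l\Big)^{-1}\E s.
\end{equation}
Thus expected quantities do not depend on $S$. The solution of \eqref{eq:foc} is affine in $D$ and does not depend on $S$ at $D=0$. If it is positive there, the instance is interior for small $D$.

In a single market, $G_k=\gamma_k:=b/(b+2c_k)$. Whether or not the instance is interior, the equilibrium conditions are
\begin{equation}\label{eq:kkt}
bq_k=\gamma_k\max\{\E_kP,0\}.
\end{equation}

\section{Analysis of the Participation Gain}\label{app:gain}

\subsection{\emph{A Representation of the Gain}}

Fix an interior instance, a firm $i$ and a set $S\not\ni i$. Write $p=p_i$ and $L=L_i$. The index $t=0$ refers to the platform $S$, and $t=1$ to $S\cup\{i\}$. Define
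\[
\Gamma_t=\sum_{k\ne i}G_k\E_k^t,\qquad T_t=I-(I+\Gamma_t)^{-1},\qquad W_t=LT_tL.
\]
These operators are self-adjoint, with $0\le T_t\le I$ and $0\le W_t\le I/2$. They map constants to constants and mean-zero vectors to mean-zero vectors. By \eqref{eq:foc}, the rivals' total output is $T_t(s-y_i)$.

Let $A=\{k\in S:B_k=1\}$. After a shock, this is the set of informed firms in $S$. Put
\[
N(A)=\Big(I+\sum_{k\in A}G_k\Big)^{-1},\qquad C(A)=I-N(A),\qquad \bar C=\E\,C(A).
\]

\begin{lemma}\label{lem:split}
\emph{(a)} If $x$ does not depend on $B_i$, then $T_0x=T_1x$. This vector, written $Tx$, does not depend on $B_i$.

\emph{(b)} If $\zeta=(B_i-p)f(\theta)$ with $f(0)=0$, then $T_0\zeta=0$ and $T_1\zeta=C(A)\zeta$.
\end{lemma}

\begin{proof}
Firm $i$'s entry changes its rivals' information only by revealing $B_i$ to the informed firms in $S$. The variable $B_i$ is independent of $\theta$ and of the other $B_k$. Hence $\Gamma_0$ and $\Gamma_1$ preserve the space of vectors that do not depend on $B_i$, and they agree on it. This proves (a).

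For (b), let $u=(B_i-p)\varphi(\theta,A)$, where $\varphi$ vanishes when $\theta=0$. Then $\E_k^0u=0$ for every rival $k$. Also, $\E_k^1u=B_ku$ for $k\in S$, and $\E_k^1u=0$ for the other rivals. On the space of such $u$, therefore, $\Gamma_0$ vanishes and $\Gamma_1$ is multiplication by $\sum_{k\in A}G_k$.
\end{proof}

Let $U_t$ be the space of mean-zero, $\mathbb R^{M_i}$-valued functions of Firm $i$'s information in configuration $t$. Then $U_0\subseteq U_1$. Let $J_t$ be the orthogonal projection onto $U_t$. On mean-zero, $\mathbb R^{M_i}$-valued vectors, $J_t=\E_i^t$.

The difference $J_1-J_0$ is an orthogonal projection that annihilates every function of $(\theta,B_i)$. Indeed, $\E_i^0$ and $\E_i^1$ both leave such a function unchanged on $\{X_i=1\}$, and both average it over $\{X_i=0\}$.

Define $z_t\in U_t$ by $y_i-\E y_i=Lz_t$, and put $g=L(I-T)(s-\E s)$. Equations \eqref{eq:foc}--\eqref{eq:price} and Lemma~\ref{lem:split}(a) give
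\begin{equation}\label{eq:z}
(I-J_tW_t)z_t=J_tg,\qquad \Delta_i(S)=\tfrac12\big(\|z_1\|^2-\|z_0\|^2\big).
\end{equation}
Let $\Phi_t$ be the restriction of $J_0W_t$ to $U_0$. It is self-adjoint, and $0\le\Phi_t\le I/2$. For $\xi\in U_0$, orthogonality gives
\begin{equation}\label{eq:pyth}
\|(I-J_1W_1)\xi\|^2=\|(I-\Phi_1)\xi\|^2+\|(J_1-J_0)W_1\xi\|^2.
\end{equation}

\begin{lemma}\label{lem:test}
If $\xi=(I-\Phi_0)^{-1}z_0$, then
\[
\|z_0\|^2=\ip{(I-J_1W_1)\xi}{z_1}\le\|(I-J_1W_1)\xi\|\,\|z_1\|.
\]
In a single market, $z_0\ne0$.
\end{lemma}

\begin{proof}
The operator $I-J_tW_t$ is self-adjoint on $U_t$, and $\xi\in U_0\subseteq U_1$. By \eqref{eq:z},
\[
\|z_0\|^2=\ip{\xi}{(I-\Phi_0)z_0}=\ip{\xi}{g}=\ip{\xi}{(I-J_1W_1)z_1}=\ip{(I-J_1W_1)\xi}{z_1}.
\]
In a single market, $g$ is a positive multiple of $(I+\Gamma_0)^{-1}(\theta-\omega)$ and does not depend on $B_i$. Hence $\ip{X_i-\omega p}{g}=p\ip{\theta-\omega}{g}>0$, so $J_0g\ne0$.
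\end{proof}

\subsection{\emph{Two Bounds on the Rivals' Response}}

Both bounds concern the case $S=\F\setminus\{i\}$. The first controls the response to the predictable part of Firm $i$'s output.

\begin{lemma}\label{lem:mean}
Let $S=\F\setminus\{i\}$. If $m$ is a mean-zero function of $\theta$, then $\ip{m}{Tm}\le\E[m\cdot\bar Cm]$.
\end{lemma}

\begin{proof}
Put $u=(I+\Gamma_0)^{-1}m$, $u_k=\E_k^0u$ and $Y=\sum_{k\in S}G_ku_k=Tm$. Since $m=u+Y$, we have $\ip mY=\sum_k\ip{u_k}{G_ku_k}+\|Y\|^2$. Therefore
\begin{equation}\label{eq:dual}
\ip m{Tm}=\E\Big[2m\cdot\sum_kG_ku_k-\Big|\sum_kG_ku_k\Big|^2-\sum_ku_k\cdot G_ku_k\Big].
\end{equation}
Replace each $u_k$ by $u_k^\circ=u_k-\E[u_k\mid B]$. The expected linear term is unchanged, because $\E[m\mid B]=0$. The replacement is an orthogonal projection that commutes with each $G_k$, so the right side of \eqref{eq:dual} does not decrease.

If $B_k=0$, Firm $k$ is uninformed for every $\theta$. Then $u_k$ does not vary with $\theta$, and $u_k^\circ=0$. Only the indices $k\in A$ remain. For fixed $m$ and $A$, the expression in brackets is concave in $(u_k^\circ)_{k\in A}$. Its gradient vanishes when all these vectors equal $N(A)m$, and its value there is $m\cdot C(A)m$. The result follows because $A$ is independent of $\theta$.
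\end{proof}

The second bound controls how much the response varies with the list. We use the Efron--Stein inequality \citep[Theorem 3.1]{blm}, applied to each coordinate. For a vector-valued function $\varphi$ of independent Bernoulli variables $B_k$ with means $p_k$, it states that
\[
\Var(\varphi)\le\sum_kp_k(1-p_k)\,\E\big|\varphi_{B_k=1}-\varphi_{B_k=0}\big|^2.
\]
Write $\bar\E$ for conditional expectation given $(\theta,B_i)$.

\begin{lemma}\label{lem:var}
Let $S=\F\setminus\{i\}$. If $x$ is a function of $(\theta,B_i)$, then
\[
2\|T_1x-\bar\E T_1x\|^2\le\ip{x}{T_1x}-\|\bar\E T_1x\|^2.
\]
\end{lemma}

\begin{proof}
Put $u=(I+\Gamma_1)^{-1}x=x-T_1x$ and $w_k=\E[u\mid X_k=0]$. Let
\[
V=\|u-\bar\E u\|^2=\|T_1x-\bar\E T_1x\|^2.
\]
All firms are members, so an informed firm knows $(\theta,B)$. Hence $\E_k^1u=w_k+X_k(u-w_k)$.

When $\theta=0$, we have $u=x-\sum_kG_kw_k$, which does not depend on $A$. For fixed $\theta\ne0$ and $B_i$,
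\[
u(A)=N(A)\Big(x-\sum_{k\in S\setminus A}G_kw_k\Big).
\]
It follows that, for $k\in A$,
\[
u(A\setminus\{k\})-u(A)=N(A\setminus\{k\})\,G_k\big(u(A)-w_k\big).
\]
The matrices $N(\cdot)$ and $G_k^{1/2}$ have norm at most one. So this difference has length at most $|G_k^{1/2}(u(A)-w_k)|$. Set $d_k=X_kG_k^{1/2}(u-w_k)$. Applying Efron--Stein conditionally on $(\theta,B_i)$ and averaging gives
\[
V\le\sum_{k\in S}(1-p_k)\|d_k\|^2.
\]
The vector $d_k$ vanishes outside an event of probability $\omega p_k$. Cauchy--Schwarz therefore gives $|\E d_k|^2\le p_k\|d_k\|^2$, and
\[
(1-p_k)\|d_k\|^2\le\Var(d_k)=\Var\big(G_k^{1/2}\E_k^1u\big)\le\ip{u}{G_k\E_k^1u}.
\]
Summing over $k$ yields $V\le\ip u{\Gamma_1u}$. Finally, $T_1x=\Gamma_1u$ and $x=u+T_1x$, so
\[
\ip x{T_1x}=\ip u{\Gamma_1u}+\|T_1x\|^2\ge V+\big(V+\|\bar\E T_1x\|^2\big).\qedhere
\]
\end{proof}

\section{Proofs of the Propositions}

\subsection{\emph{A Single Market}}

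\begin{proof}[Proof of Proposition~\ref{prop:hom}]
We solve the linear first-order conditions and then check positivity. Let $\gamma=b/(b+2c)$, and let $w$ be the price expected by an uninformed firm. Put $h=a+D-(1+n\gamma)w$. After a shock, let $K\sim\mathrm{Bin}(n-1,p)$ be a firm's number of informed rivals. Substituting $bq_k=\gamma\E_kP$ into the price shows that an informed firm expects the price $w+hZ$, where
\[
Z=\frac1{1+\gamma+\gamma\E K}\ \text{ with no platform},\qquad
Z=\frac1{1+\gamma+\gamma K}\ \text{ with full participation}.
\]
Let $\nu=\E Z$ and $\lambda=(1+n\gamma)p\nu$. By Jensen's inequality, $\nu$ and $\lambda$ are strictly larger with full participation. In that case, for $K'\sim\mathrm{Bin}(n,p)$,
\[
np\nu=\E\frac{K'}{1+\gamma K'}\le\frac n{1+n\gamma}.
\]
So $\lambda\le1$ in both cases.

The mean price is $(a+\omega D)/(1+n\gamma)$, and it also equals $w+\omega ph\nu$. Solving gives
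\[
h=\frac{(1-\omega)D}{1-\omega\lambda}>0,\qquad
(1+n\gamma)w=a+\frac{\omega D(1-\lambda)}{1-\omega\lambda}>0.
\]
Both solutions are therefore positive for every $D$, and they are the equilibria.

By \eqref{eq:profit}, a firm's profit is $(b+c)\E q_k^2$. Its mean quantity is the same in both cases, and
\[
\Var(q_k)=\frac{\gamma^2}{b^2}\,\omega p\,h^2\big(\Var(Z)+(1-\omega p)\nu^2\big).
\]
Full participation strictly raises $h$, $\nu$ and $\Var(Z)$, and hence profit. Expected total surplus equals $\Psi+\frac b2\sum_k\E q_k^2$. The platform enlarges the strategy sets, so the maximum of $\Psi$ does not fall. The second term rises strictly.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dom}]
The space $U_0$ is spanned by $X_i-\omega p$. Let $\xi$ be a unit vector in it. Write $\xi=m+\zeta$, where $m$ is a multiple of $\theta-\omega$ and $\zeta$ is a multiple of $(B_i-p)\theta$. Then $\|\zeta\|^2=1-R$, where
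\[
R=\|m\|^2=\frac{p(1-\omega)}{1-\omega p}\le\frac78.
\]
The last inequality is the hypothesis on $p$. Put $\ell=L^2<1/2$. Since $S\ne\emptyset$, we have $0<\bar C<1$.

\emph{Removing the nonmembers.} Let $\Gamma'=\sum_{k\in S}G_k\E_k^1$ and $T'=I-(I+\Gamma')^{-1}$. These are the operators $\Gamma_1$ and $T_1$ for the market served only by $S\cup\{i\}$. Lemmas~\ref{lem:split}, \ref{lem:mean} and \ref{lem:var} therefore apply to $T'$. In particular, $\alpha=\ip m{T'm}/R$ lies in $[0,\bar C]$.

Let $\hat\E$ be conditional expectation given $\theta$ and $(B_k)_{k\in S\cup\{i\}}$. Put $u=(I+\Gamma_1)^{-1}m$. For a nonmember $k$, the variable $\hat\E\E_k^1u$ is a mean-zero function of $\theta$, and hence a multiple of $m$. Applying $\hat\E$ to $(I+\Gamma_1)u=m$ gives $(I+\Gamma')\hat\E u=\sigma m$ for some number $\sigma$. Thus
\[
\tau:=\ip mu=\sigma R(1-\alpha).
\]
Since $0<(I+\Gamma_1)^{-1}\le(I+\Gamma')^{-1}$, we have $0<\sigma\le1$ and $0<\tau\le R$. With $x=\sigma m+\zeta$, Lemma~\ref{lem:split} gives
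\[
\Phi_0=\ell(R-\tau),\qquad \Phi_1=\Phi_0+\ell(1-R)\bar C,\qquad \hat\E T_1\xi=(1-\sigma)m+T'x.
\]

\emph{Comparing the two effects.} We have $\bar\E T'x=\sigma\alpha m+\bar C\zeta$ and $\ip x{T'x}=\sigma^2R\alpha+(1-R)\bar C$. Also $J_t=J_t\hat\E$, and $J_1-J_0$ annihilates functions of $(\theta,B_i)$. Lemma~\ref{lem:var} then gives
\begin{align*}
\|(J_1-J_0)W_1\xi\|^2
&\le\ell^2\|T'x-\bar\E T'x\|^2\\
&\le\frac{\ell^2}2\big[\sigma^2R\alpha(1-\alpha)+(1-R)\bar C(1-\bar C)\big]
\le\frac{\ell^2\bar C}2\big[\tau+(1-R)(1-\bar C)\big].
\end{align*}
On the other hand,
\[
(1-\Phi_0)^2-(1-\Phi_1)^2=\ell\bar C(1-R)\big[2-2\ell(R-\tau)-\ell(1-R)\bar C\big].
\]
Combining these relations with \eqref{eq:pyth} and $\ell<1/2$ yields
\[
\frac{(1-\Phi_0)^2-\|(I-J_1W_1)\xi\|^2}{\ell\bar C}
>(1-R)\Big(\frac74-R\Big)+\tau\Big(\frac34-R\Big)+\frac{\bar C(1-R)(2R-1)}4.
\]
If $R\le3/4$, the three terms on the right are at least $1-R$, $0$ and $-(1-R)/4$. If $3/4<R\le7/8$, the third term is nonnegative. Since $\tau\le R$, the first two then sum to at least $7/4-2R\ge0$.

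In both cases, $\|(I-J_1W_1)\xi\|<\|(I-\Phi_0)\xi\|$. By scaling, this holds for every nonzero $\xi\in U_0$. Lemma~\ref{lem:test} gives $\|z_1\|>\|z_0\|$, so $\Delta_i(S)>0$. The remaining claims follow because $\Delta_i(\emptyset)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:report}]
Let $P^*=(a+D)/(1+\sum_k\gamma_k)$ and $q_k^*=\gamma_kP^*/b$. Let $q_k^-$ be Firm $k$'s quantity when uninformed on the confirmation platform. We first show that $q_k^-<q_k^*$.

Impose the caps $q_k^-\le q_k^*$ and consider the equilibrium of the capped game. After a shock detected by exactly the firms in $H\subseteq\F$, those firms know all quantities. The price $P(H)$ satisfies
\begin{equation}\label{eq:PH}
\Big(1+\sum_{k\in H}\gamma_k\Big)P(H)=a+D-b\sum_{k\notin H}q_k^-\ \ge\ \Big(1+\sum_{k\in H}\gamma_k\Big)P^*.
\end{equation}
So the price is at least $P^*$ after every shock, and an informed Firm $k$ produces at least $q_k^*$.

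Suppose that $\E P\ge P^*$. A firm at its cap has $\E q_k\ge q_k^*$. Any other firm satisfies \eqref{eq:kkt}, so $\E q_k\ge\gamma_k\E P/b\ge q_k^*$. Then $\E P\le a+\omega D-b\sum_kq_k^*<P^*$, a contradiction. Hence $\E P<P^*$. Since $\E[P\mid X_k=1]\ge P^*$, it follows that $\E[P\mid X_k=0]<P^*$. An uninformed firm at its cap would thus have negative marginal profit. All caps are slack, and the capped equilibrium is the original one.

Now let Firm $i$ be informed, and let $A$ be the set of its informed rivals. By \eqref{eq:PH},
\[
\Big(1+\sum_{k\in A}\gamma_k\Big)\big(P(A)-P(A\cup\{i\})\big)=\gamma_iP(A\cup\{i\})-bq_i^->0.
\]
Each $k\in A$ produces $\gamma_kP(A)/b$ if Firm $i$ withholds, and the smaller amount $\gamma_kP(A\cup\{i\})/b$ if it reports. Uninformed rivals are unaffected. Since $A\ne\emptyset$ with positive probability, any positive quantity earns strictly more after reporting than after withholding. A zero quantity earns zero, while the equilibrium profit after reporting is positive. So reporting is strictly better.

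Under broadcasting, $bq_k=\gamma_k(a+\mu D)/(1+\sum_l\gamma_l)$, where $\mu$ is the common posterior probability of a shock. It equals one after a report and is below one otherwise. Let Firm $i$ withhold and still produce $q_i^*$. Nothing changes if a rival is informed. Otherwise, which has positive probability, all rivals produce less. So withholding is strictly better.
\end{proof}

\subsection{\emph{Networks}}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $S=\F\setminus\{i\}$. Take any $\xi\in U_0$ and put $x=L\xi$.

\emph{The benefit of being seen.} We can write $x=B_if(\theta)-p\E f$ with $f(0)=0$. Thus $x=m+\zeta$, where $m=p(f-\E f)$ and $\zeta=(B_i-p)f$. Lemmas~\ref{lem:split} and \ref{lem:mean} give
\[
\ip\xi{\Phi_0\xi}=\ip m{Tm}\le p^2\,\E[f\cdot\bar Cf],\qquad
\ip\xi{(\Phi_1-\Phi_0)\xi}=p(1-p)\,\E[f\cdot\bar Cf].
\]
Consequently,
\begin{equation}\label{eq:order}
\Phi_0\le p\,\Phi_1\le\tfrac78\Phi_1.
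\end{equation}

Let $\psi(t)=4t/(2+t)=4-8/(2+t)$. Inversion reverses the order of positive definite operators, so \eqref{eq:order} implies $\psi(\Phi_0)\le\psi(\frac78\Phi_1)$. For $0\le t\le1/2$,
\[
2t-t^2\le\psi(t),\qquad
\psi\big(\tfrac78t\big)=\frac74t-\frac{49t^2}{4(16+7t)}\le\frac74t-\frac58t^2.
\]
Applying these inequalities to the eigenvalues of $\Phi_0$ and $\Phi_1$, respectively, gives
\begin{equation}\label{eq:lower}
\|(I-\Phi_0)\xi\|^2\ge\|\xi\|^2-\tfrac74\ip\xi{\Phi_1\xi}+\tfrac58\|\Phi_1\xi\|^2.
\end{equation}

\emph{The cost of seeing.} We have $\Phi_1\xi=J_0L\bar\E T_1x$ and $L^2\le I/2$. Hence $\|\Phi_1\xi\|^2\le\frac12\|\bar\E T_1x\|^2$. The projection $J_1-J_0$ annihilates $L\bar\E T_1x$, so Lemma~\ref{lem:var} gives
\[
\|(J_1-J_0)W_1\xi\|^2\le\tfrac12\|T_1x-\bar\E T_1x\|^2\le\tfrac14\ip\xi{\Phi_1\xi}-\tfrac12\|\Phi_1\xi\|^2.
\]
By \eqref{eq:pyth},
\begin{equation}\label{eq:upper}
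\|(I-J_1W_1)\xi\|^2\le\|\xi\|^2-\tfrac74\ip\xi{\Phi_1\xi}+\tfrac12\|\Phi_1\xi\|^2.
\end{equation}

\emph{The comparison.} Take $\xi=(I-\Phi_0)^{-1}z_0$. From \eqref{eq:lower} and \eqref{eq:upper},
\begin{equation}\label{eq:gap}
\|(I-J_1W_1)\xi\|^2\le\|z_0\|^2-\tfrac18\|\Phi_1\xi\|^2.
\end{equation}
Lemma~\ref{lem:test} now gives $\|z_0\|\le\|z_1\|$. By \eqref{eq:z}, $\Delta_i(S)\ge0$.

\emph{Strictness.} Suppose that $j\in M_i\cap M_k$ for some $k\ne i$, and that $\|z_1\|=\|z_0\|$. We claim that
\[
z_1=z_0=\xi,\qquad T_1L\xi=0.
\]
This is immediate if $z_0=0$. Otherwise, \eqref{eq:gap} and Lemma~\ref{lem:test} force $\Phi_1\xi=0$. Then $T_1L\xi=0$ because $T_1\ge0$, and $\Phi_0\xi=0$ by \eqref{eq:order}. So $\xi=z_0$. Lemma~\ref{lem:test} becomes $\|z_0\|^2=\ip{z_0}{z_1}$, which gives $z_1=z_0$.

The operators $T_1$ and $\Gamma_1$ have the same kernel, and each summand of $\Gamma_1$ is positive semidefinite. Hence $G_k\E_k^1L\xi=0$. Since $G_k$ is positive definite on $\mathbb R^{M_k}$, we get $(L\xi)_j=0$ whenever all firms are informed. As $\xi\in U_0$, the same holds whenever Firm $i$ is informed. The mean is zero, so $(L\xi)_j=0$ everywhere.

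With one market, this says that $z_0=0$, contrary to Lemma~\ref{lem:test}. Otherwise, choose a market $l\ne j$. Under full participation, compare a shock in $j$ with a shock in $l$, each detected by Firm $i$ alone. The rivals produce the same quantities in both cases. By \eqref{eq:foc}, the two values of $y_{ij}$ differ by
\[
D\Big(\frac{(L^2)_{jj}}{\sqrt{b_j}}-\frac{(L^2)_{jl}}{\sqrt{b_l}}\Big).
\]
On $\mathbb R^{M_i}$ we have $L^2=\frac12\big(I-c_iv_iv_i^\top/(1+c_i|v_i|^2)\big)$. So $(L^2)_{jj}>0$ and $(L^2)_{jl}\le0$, and the difference is positive. This contradicts $(Lz_1)_j=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $i=1$ and $S=\F\setminus\{1\}$. We first compute the gain from the linear system \eqref{eq:foc}, and we ensure positivity at the end. By \eqref{eq:z}, this gain is proportional to $D^2$ and does not depend on the intercepts. Set $D=1$ for now.

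\emph{Rare shocks.} Measure quantities from their values at $D=0$. The coefficients of \eqref{eq:foc} involve conditional probabilities that extend continuously to $\omega=0$. At $\omega=0$, the equations for uninformed firms form the homogeneous system without shocks, so their deviations vanish. The equations for informed firms are then the first-order conditions of a strictly concave quadratic, conditional on the shock. The limiting system is therefore nonsingular, and the solution is continuous at $\omega=0$.

Consider a shock in Market $j$ in this limit. Let $\delta=e_j/\sqrt{b_j}$, where $e_j$ is the $j$th unit vector, and let $Lz$ be Firm 1's deviation when informed. If Firm 1 is an informed member, its rivals add $C(A)(\delta-Lz)$. If it is outside, they add $C(A)(\delta-pLz)$. By \eqref{eq:foc}, its responses are
\[
z^{\rm in}_j(A)=\big(I-LC(A)L\big)^{-1}LN(A)\delta,\qquad
z^{\rm out}_j=\big(I-pL\bar CL\big)^{-1}L(I-\bar C)\delta.
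\]
The gain is half the difference of the variances, and Firm 1 is informed with probability $\omega p$. Hence
\begin{equation}\label{eq:rare}
\lim_{\omega\to0}\frac{\Delta_1(S)}\omega=\frac p2\sum_jr_j\Big(\E|z_j^{\rm in}(A)|^2-|z_j^{\rm out}|^2\Big).
\end{equation}

\emph{The network.} Firms 1 and 2 serve Markets 1 and 2. Firm 3 serves only Market 2. Set
\[
b_1=\varepsilon^{-2},\qquad b_2=1,\qquad c_2=c_3=\tfrac12,\qquad p_2=\eta.
\]
In \eqref{eq:rare}, let $c_1\to\infty$, $p_3\to1$ and $r_2\to1$. Then $L\to dd^\top/\sqrt2$, where $d=(-1,\varepsilon)/\sqrt{1+\varepsilon^2}$. The set $A$ equals $\{3\}$ with probability $1-\eta$ and $\{2,3\}$ with probability $\eta$.

We have $G_3=\operatorname{diag}(0,\frac12)$ and $G_2=I-v_2v_2^\top/(2+\varepsilon^2)$, with $v_2=(\varepsilon,1)$. Therefore
\[
N(\{3\})=\begin{pmatrix}1&0\\0&2/3\end{pmatrix},\qquad
N(\{2,3\})=\begin{pmatrix}1/2&\varepsilon/8\\\varepsilon/8&1/2\end{pmatrix}+O(\varepsilon^2).
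\]
As $\varepsilon\to0$, the two values of $d\cdot C(A)d$ tend to $0$ and $1/2$. The two values of $\varepsilon^{-1}d\cdot N(A)e_2$ tend to $2/3$ and $3/8$, whose ratio is $\beta=9/16$. After division by $p\varepsilon^2/9$, the right side of \eqref{eq:rare} tends to
\[
F(\eta)=1-\eta+\eta\Big(\frac{4\beta}3\Big)^2-\Big(\frac{1-\eta+\eta\beta}{1-p\eta/4}\Big)^2.
\]
Here $F(0)=0$ and
\begin{equation}\label{eq:slope}
F'(0)=1-2\beta+\frac{16}9\beta^2-\frac p2.
\end{equation}
For $\beta=9/16$, this equals $\frac12(\frac78-p)<0$.

Choose $\eta>0$ with $F(\eta)<0$, and then choose $\varepsilon$ small. Next take $c_1$ finite and large, and $p_3,r_2$ below and close to one. Finally take $\omega>0$ small. The gain is then negative at admissible parameter values.

\emph{One market.} Take two firms with $b=1$ and $p_2=\eta$, and let $c_1,c_2\to0$. Then $L^2\to1/2$, $N(\emptyset)=1$ and $N(\{2\})\to1/2$. The right side of \eqref{eq:rare} tends to $pF(\eta)/4$ with $\beta=1/2$. Now \eqref{eq:slope} equals $\frac12(\frac89-p)$, which is negative for $p>8/9$. Choose $\eta$, then the costs, and then $\omega$ small.

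\emph{Positivity.} In either example, put
\[
q_{kj}=\frac1{b_j\big(1+2c_k\sum_{l\in M_k}1/b_l\big)}\quad(j\in M_k),\qquad a_j=1+b_jQ^j.
\]
These positive quantities are the equilibrium at $D=0$, with all prices equal to one. The instance is therefore interior for small $D>0$. Changing $D$ does not change the sign of the gain.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:supply}]
Expected quantities are unchanged by \eqref{eq:price}. A new member weakly refines every firm's information, so each operator $G_k\E_k$ weakly increases. Hence
\[
\Big\langle s,\sum_ky_k\Big\rangle=\|s\|^2-\Big\langle s,\Big(I+\sum_kG_k\E_k\Big)^{-1}s\Big\rangle
\]
weakly increases. The left side equals $\sum_ja_j\E Q^j+\omega D\,\E[Q^\theta\mid\theta\ne0]$, and its first term is unchanged.
\end{proof}

\end{document}
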